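# Countable Infinitary Axioms and First-Order Schemas in the Logic of Here-and-There

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitary laws of the logic of here-and-there can often be justified as instances of first-order formulas. We ask whether every infinitary law, used as an axiom, is equivalent to first-order schemas. We consider countable formulas, allow any countable rank in derivations, and take infinitary intuitionistic logic with Hosoi's axiom as the base. The answer is no: some HT-valid formula of rank at most 5 is not equivalent to any set of first-order schemas. Moreover, $2^{2^{\aleph_0}}$ logics have the same finite theorems as here-and-there. The answer becomes yes if either half of the infinitary De Morgan's law is added to the base, and we list all the logics that contain either half. It follows that an HT-valid formula axiomatizes countable HT-validity over the base exactly when it fails in two particular topological spaces.

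## 1 Introduction

Rules with local variables in answer set programming can be represented by infinitary propositional formulas. Strongly equivalent transformations of these formulas are governed by the infinitary logic of here-and-there (Harrison, Lifschitz, Pearce and Valverde 2015). For finite formulas, here-and-there is obtained from intuitionistic logic by adding one axiom (Hosoi 1966):
$$p\lor(p\to q)\lor\neg q.\tag{1}$$
For infinite formulas more is needed. For instance, (1) does not yield the De Morgan's law
$$\neg\bigwedge_n p_n\to\bigvee_n\neg p_n.\tag{2}$$

Harrison, Lifschitz and Michael (2016) justify such laws by presenting them as *instances* of provable first-order formulas. Thus (2) is an instance of $\neg\forall xP(x)\to\exists x\neg P(x)$. They observe that instances are syntactically uniform, so that some valid formulas are not instances of any theorem, and that in their example the obstacle disappears after rewriting.

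Are there infinitary laws that cannot be traded for first-order ones by any amount of rewriting? More precisely, is every infinitary axiom interderivable, in the presence of (1), with the instances of some first-order formulas?

We answer this question for countable formulas. Law (2) can be split into two halves:
$$\bigwedge_n\neg\neg p_n\to\neg\neg\bigwedge_n p_n,\tag{K}$$
$$\neg\neg\bigvee_n p_n\to\bigvee_n\neg\neg p_n.\tag{E}$$
In the presence of either half the answer is yes, and all possible axioms can be listed up to equivalence. With (1) alone the answer is no. The reason is that axioms can then distinguish between levels of the Borel hierarchy.

The closest earlier work is by Harrison, Lifschitz and Truszczynski (2015, Section 7). They add (1), De Morgan's law and two distributive laws to infinitary intuitionistic logic, and raise the issue of independence between these axioms. The equation $\mathbf H+K+E=\mathbf{HT}$ obtained below is a countable counterpart of the completeness theorem of Harrison, Lifschitz, Pearce and Valverde (2015). Those papers study particular systems, while our results concern arbitrary countable axioms.

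The first-order forms of $K$ and $E$ are familiar from intermediate predicate logic (Umezawa 1959; Ono 1973); see Melikhov (2015) for topological countermodels. Our count of logics can be compared with two known ones. Classical logic has a single consistent countable infinitary version (Karp 1964), and there are only countably many first-order Gödel logics (Beckmann et al. 2008).

Logics and schemas are defined in Sections 2 and 3. The results are stated in Sections 4 and 5 and proved in Sections 6 and 7.

## 2 Infinitary Logics

### 2.1 Formulas and Logics

*Formulas* are built from a countably infinite set of atoms by forming implications, and conjunctions $\mathcal H^\land$ and disjunctions $\mathcal H^\lor$ of countable sets $\mathcal H$. Abbreviations, rank and HT-validity are as in Harrison et al. (2016), except that a rank may be any countable ordinal. Every formula has countably many subformulas, and there are $2^{\aleph_0}$ formulas. The letters $m,n$ range over $\omega$.

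A *logic* is a set of formulas that

- contains (1) and all finite intuitionistic theorems;
- contains $\mathcal H^\land\to F$ and $F\to\mathcal H^\lor$ whenever $F\in\mathcal H$;
- contains all formulas $\bigwedge_{F\in\mathcal H}(G\to F)\to(G\to\mathcal H^\land)$ and $\bigwedge_{F\in\mathcal H}(F\to G)\to(\mathcal H^\lor\to G)$;
- is closed under modus ponens, substitution of formulas for atoms, and countable conjunctions.

The least logic is $\mathbf H$. By $L+F$ we denote the least logic containing $L$ and $F$, and similarly for sets of formulas. The HT-valid formulas form a logic $\mathbf{HT}$, and the classical tautologies form a logic $\mathbf{CL}$. By Hosoi's theorem, all logics between $\mathbf H$ and $\mathbf{HT}$ contain the same finite formulas.

Infinite ranks are never needed in axioms. Given $F$, rename its atoms so that infinitely many are unused, and choose a new atom $q_G$ for each subformula $G$. Let $G'$ be $G$ with its immediate subformulas replaced by their new atoms. The formula
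$$\bigwedge_G(q_G\leftrightarrow G')\to q_F\tag{3}$$
has rank at most 5 and belongs to the same logics as $F$. In one direction, substitute $G$ for $q_G$. In the other, the antecedent implies every $q_G\leftrightarrow G$, by induction.

### 2.2 Algebras and Spaces

By an *algebra* we mean a Heyting algebra that has countable meets and joins and validates (1). The formulas valid in an algebra form a logic. Conversely, a logic $L$ consists of the formulas valid in its Lindenbaum algebra, that is, in the algebra of formulas modulo equivalence in $L$. The logic of the three-element chain is $\mathbf{HT}$.

Our examples will be algebras of open sets. Let $\gamma$ be an operator on the subsets of a non-empty set $Y$ that preserves binary intersections. Assume that its range is a field of subsets of $Y$, on which $\gamma$ is the identity. Call $Z$ *open* if $Z\subseteq\gamma Z$. This defines a topology, and by a *space* we always mean one of this form. (The construction corresponds to treating knowledge as true belief; see Stalnaker 2006.)

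The interior of $Z$ is $Z\cap\gamma Z$, and the negation of an open set $Z$ is $Y\setminus\gamma Z$. Spaces validate (1): a point outside $Z$ and $\neg W$ lies in $\gamma W$, hence in the interior of $(Y\setminus Z)\cup W$. A *model* is a space with an assignment of open sets to atoms. The value of a formula $G$ in a model is denoted by $[G]$.

A *filter space* is a set $Y$ with a proper filter, whose open sets are $\emptyset$ and the members of the filter. Here $\gamma Z$ is $Y$ if $Z$ is in the filter, and $\emptyset$ otherwise.

Given disjoint spaces $(Y_k,\gamma_k)$, points $y_k\in Y_k$, and a non-principal ultrafilter $U$ on the set of indices, the *$U$-sum* is the space $\bigcup_kY_k\cup\{\infty\}$ defined by
$$\gamma Z\cap Y_k=\gamma_k(Z\cap Y_k),\qquad \infty\in\gamma Z\ \text{ iff }\ \{k:y_k\in\gamma_k(Z\cap Y_k)\}\in U.$$
Each $Y_k$ is an open subspace, so that $[G]\cap Y_k$ can be computed within $Y_k$.

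## 3 First-Order Schemas

Let $\varphi$ be a closed first-order formula over a countable signature with at least one object constant. An *instance* of $\varphi$ (Harrison et al. 2016) is formed by expanding its quantifiers into conjunctions and disjunctions over the ground terms. Equalities become $\top$ or $\bot$, according to whether their sides are identical, and formulas are substituted for the other ground atoms. Restrictors in the sense of that paper are allowed as well. The set of all instances of $\varphi$ is a *first-order schema*.

There are only countably many first-order schemas. Indeed, the schema is determined by $\varphi$, up to renaming symbols, and by the ground terms viewed as an algebra for the function constants occurring in $\varphi$. That algebra is freely generated by the terms whose outermost symbol does not occur in $\varphi$. So it is determined by the number of these terms.

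A logic is *first-order* if it is obtained from $\mathbf H$ by adding some first-order schemas, possibly infinitely many. For example, $\mathbf H+K$ and $\mathbf H+E$ are first-order, in view of the formulas
$$\forall x\neg\neg P(x)\to\neg\neg\forall xP(x),\qquad \neg\neg\exists xP(x)\to\exists x\neg\neg P(x)$$
over a signature with infinitely many ground terms.

## 4 Main Theorem

**Main Theorem.**

*(a) There is an HT-valid formula $F$ of rank at most 5 such that $\mathbf H+F$ is not first-order.*

*(b) There are exactly $2^{2^{\aleph_0}}$ logics between $\mathbf H$ and $\mathbf{HT}$.*

*(c) Every logic that contains $K$ or $E$ is obtained from $\mathbf H$ by adding a single first-order schema.*

Part (a) does not follow from (b) by counting, because there are as many sets of schemas as there are formulas. Part (c) follows from the more precise theorem in the next section.

## 5 Including Half of De Morgan's Law

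For $1\le k\le\omega$, let $J_k$ be the formula
$$\bigwedge_{i,n}\neg\neg p_{i,n}\ \land\bigwedge_{i\ne j;\ m,n}(p_{i,m}\lor p_{j,n})\ \to\ \bigvee_{i}\neg\neg\bigwedge_np_{i,n},$$
where $i,j<k$. Clearly $J_1$ is equivalent to $K$, and $J_l$ implies $J_k$ when $l<k$.

Each $J_k$ is equivalent to a first-order schema. For finite $k$ we can use $k$ unary predicates. For $J_\omega$ we can use
$$\forall xy\,\neg\neg P(x,y)\land\forall xx'yy'\,(x\ne x'\to P(x,y)\lor P(x',y'))\to\exists x\neg\neg\forall yP(x,y).$$

**Classification Theorem.**

*(a) The consistent logics containing $E$ are exactly the members of the chain*
$$\mathbf H+E\subsetneq\mathbf H+E+J_\omega\subsetneq\cdots\subsetneq\mathbf H+E+J_2\subsetneq\mathbf H+E+J_1=\mathbf{HT}\subsetneq\mathbf{CL}.$$

*(b) A logic does not contain $E$ if and only if it is included in $\mathbf H+K$.*

In particular, the only consistent logics containing $K$ are $\mathbf H+K$, $\mathbf{HT}$ and $\mathbf{CL}$.

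The theorem provides a test for the completeness of an axiom. Fix a non-principal ultrafilter $U$ on $\omega$. Let $S_1$ be the filter space $(\omega,U)$. Let $S_2$ be the $U$-sum of one-point spaces: its open sets are the subsets of $\omega$ and the sets $Z\cup\{\infty\}$ with $Z\in U$.

**Corollary.** *For any HT-valid formula $F$, we have $\mathbf H+F=\mathbf{HT}$ if and only if $F$ is valid neither in $S_1$ nor in $S_2$.*

**Example 1.** Let $[p_n]$ be the complement of $\{n+1\}$ in $S_1$, and the complement of $\{n\}$ in $S_2$. In both models $\bigwedge_np_n$ has the empty value, and $\bigvee_n\neg p_n$ fails at some point. Hence (2) axiomatizes $\mathbf{HT}$ over $\mathbf H$. So does
$$\bigvee_n\Big(p_n\to\bigwedge_mp_m\Big),$$
which is an instance of the quantifier axiom $\exists x(F\to\forall xF)$ used by Harrison et al. (2016).

**Example 2.** Extend these models by $[q]=\omega\setminus\{0\}$ in $S_1$ and $[q]=\omega$ in $S_2$. Both refute
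$$\bigwedge_n(p_n\lor q)\to\Big(\bigwedge_np_n\Big)\lor q.$$
So this distributive law also axiomatizes $\mathbf{HT}$ over $\mathbf H$.

## 6 Proof of Classification Theorem

### 6.1 Preliminaries

In every algebra,
$$\neg a\lor\neg\neg a=1,\qquad\neg\neg(a\to c)\le a\lor(a\to c).\tag{4}$$
These follow from (1) applied to $a,\neg a$ and to $a,a\to c$. Furthermore,
$$\neg\neg c\le\bigvee_n(a_n\to c)\quad\text{if }c=\bigwedge_na_n.\tag{5}$$
To prove (5), call the join $s$. By (1) for $a_n,c$, we have $\neg\neg c\land(s\to c)\le a_n$ for every $n$. Hence $\neg\neg c\land(s\to c)\le c\le s$. Now (1) for $s,c$ gives $\neg\neg c\le s$.

The next lemma is a standard variant of the Rasiowa–Sikorski lemma (Rasiowa and Sikorski 1963). Suppose that countably many joins are *designated* in a countable Heyting algebra. A *point* of the algebra is a prime filter that contains a term of every designated join that it contains.

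**Prime Filter Lemma.** *If $a\not\le c$ then some point contains $a$ and not $c$.*

**Proof.** List the designated joins and all binary joins, each infinitely often. We construct $a=a_0\ge a_1\ge\cdots$ with $a_i\not\le c$. If $a_i$ is below the $i$-th join $\bigvee_n s_n$, then $a_i=\bigvee_n(a_i\land s_n)$, and we can take some $a_i\land s_n$ as $a_{i+1}$. Otherwise $a_{i+1}=a_i$. These elements generate the required point. ∎

We apply the lemma as follows. Given a formula $F$ and a valuation in an algebra, let $\Phi$ be the set of subformulas of $F$, and identify formulas with their values. Designate the disjunctions in $\Phi$, and the joins in (5) for the non-empty conjunctions in $\Phi$. Take a countable Heyting subalgebra containing $\Phi$ and these joins; we call it a *fragment* for $F$.

By (4) and (5), each point $x$ of a fragment has the following *truth-table property*. If $G\in\Phi$ is not an atom and $\neg\neg G\in x$, then membership of $G$ in $x$ is determined from that of its immediate subformulas by the classical truth table.

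The last tool is a form of Friedman's (1978) translation.

**Relativization Lemma.** *Let $G_0,G_1,\dots$ be formulas, let $P\subseteq2^\omega$ be a Borel set, and let $D$ be a formula of the form $G\lor\neg G$. There is a formula $N$ such that $D\to N$ is in $\mathbf H$ and, in every model,*
$$[N]=[D]\cup(Y\setminus g^{-1}P),$$
*where $g:Y\to2^\omega$ is defined by $g(y)(m)=1$ iff $y\in[G_m]$.*

**Proof.** Since $\gamma[D]=Y$, every superset of $[D]$ is open. For $P=\{z:z(m)=0\}$, take $G_m\lor D$. For the complement of a set, pass from $N$ to $N\to D$. For a countable union, take the conjunction. ∎

### 6.2 Filter Spaces

Call a subset of a filter space *small* if its complement is in the filter, and *positive* otherwise. Values in a filter model are computed as follows.

- A disjunction is evaluated by the union.
- A conjunction is evaluated by the intersection if the intersection is in the filter, and by $\emptyset$ otherwise.
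- $[G\to G']$ is $\emptyset$ if $[G]\ne\emptyset=[G']$, and $(Y\setminus[G])\cup[G']$ otherwise.

**Completeness Lemma.** *A formula belongs to $\mathbf H+E$ if and only if it is valid in all filter spaces.*

**Proof.** It is clear that filter spaces validate $E$. For the converse we adapt the proof of the Lusin–Novikov separation theorem (see Kechris 1995).

Let $F\notin\mathbf H+E$, and work in the Lindenbaum algebra of this logic. Call $r$ *regular* if $r=\neg\neg r$. Regular elements are complemented, by (4). They are closed under countable meets and, by $E$, under countable joins.

Call a finite set $\Delta$ *covered* if there are regular elements $r_u\le u$, for $u\in\Delta$, with join 1. A covered set remains covered when members are added or increased. We claim:
$$\text{if every }\Delta\cup\{u_n\}\text{ is covered then so is }\Delta\cup\Big\{\bigwedge_nu_n\Big\}.\tag{6}$$
Take witnesses $r^n_u\le u$ for $u\in\Delta$, and $r^n\le u_n$. Put $r_u=\bigvee_nr^n_u$ and $r=\bigwedge_nr^n$. The complement of $\bigvee_ur_u$ is below every $r^n$, hence below $r$. This proves (6).

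Fix a fragment $\mathfrak A$ for $F$. Consider the following countably many meets in it:

- all binary meets;
- $a\to\mathcal H^\land=\bigwedge_{G\in\mathcal H}(a\to G)$, for $a\in\mathfrak A$ and $\mathcal H^\land\in\Phi$;
- $s\to a=\bigwedge_n(s_n\to a)$, for $a\in\mathfrak A$ and designated joins $s=\bigvee_ns_n$.

The set $\{F\}$ is not covered. Starting from it, build an increasing sequence of finite uncovered subsets $\Delta_i$ of $\mathfrak A$. We arrange that each element of $\mathfrak A$ is considered at some stage, and is added unless that would make the set covered. By (6), we can also arrange that whenever one of the listed meets is present, one of its terms is eventually added.

Let $Q=\mathfrak A\setminus\bigcup_i\Delta_i$. If $a\in Q$ then $\Delta_i\cup\{a\}$ is covered for all large $i$, so that $Q$ is upward closed. It contains 1 and is closed under the listed meets; in particular, it is a filter. It does not contain $F$. It contains $\neg a$ or $\neg\neg a$ for each $a$, because this pair is covered.

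Consequently, in $\mathfrak A/Q$ the designated joins remain joins, and the conjunctions from $\Phi$ remain meets. Also $F\neq1$, and $\neg\neg a=1$ for every $a\ne0$. Let $Y$ be the set of points of this quotient, and let $\hat a$ be the set of points containing $a$. The map $a\mapsto\hat a$ is an order embedding by the Prime Filter Lemma. The sets $\hat a$ with $a\ne0$ are non-empty and closed under intersection, so they generate a proper filter.

Assign $\hat p$ to each atom $p\in\Phi$. We show by induction that $[G]=\hat G$ for all $G\in\Phi$. The value $[G]$ is the interior of the set $Z$ computed classically from the values of the immediate subformulas. If $G\ne0$ then $Z=\hat G$ by the truth-table property, and this set is open. If $G=0$ then $Z$ is not in the filter, because $\hat a\subseteq Z$ implies $a\le G$. Thus $[F]=\hat F\ne Y$. ∎

### 6.3 Width

Fix $F\notin\mathbf H+E$. For a filter model and a conjunction $C\in\Phi$, let $Z_C$ be the union of the sets $Y\setminus[G]$ over the terms $G$ of $C$ with $[G]\ne\emptyset$. If $Z_C$ is small then $[C]$ is the intersection of the values of its terms.

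The *width* of the model is the least $k\le\omega$ for which there are $k$ ultrafilters extending the filter such that every positive $Z_C$ belongs to one of them. It exists because $\Phi$ is countable. The next lemma shows that the formulas $J_k$ play the role of Jankov's (1963) characteristic formulas.

**Width Lemma.** *Let $k$ be the least width of a filter model refuting $F$. If $k=0$ then $F$ is not HT-valid. If $k\ge1$ then $\mathbf H+E+F=\mathbf H+E+J_k$.*

**Proof.** Fix a model $Y$ of width $k$ and a point $y\notin[F]$.

Suppose that $k=0$. Define an HT-interpretation by $I^h=\{p:y\in[p]\}$ and $I^t=\{p:[p]\ne\emptyset\}$. By induction, $G\in\Phi$ holds "here" iff $y\in[G]$, and holds "there" iff $[G]\ne\emptyset$. So $F$ is not HT-valid. From now on $k\ge1$.

*Deriving $J_k$ from $F$.* Let $U_i$, for $i<k$, be ultrafilters witnessing the width. Enumerate the non-empty values of members of $\Phi$. Choose $y_{i,n}$ in the intersection of the first $i+n$ of these values and the first $n$ sets $Z_C$ that belong to $U_i$. This intersection is in $U_i$, so it is non-empty.

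Now add a new point $y^*$ to all non-empty open sets. This does not change the algebra of open sets. We have:

(i) every non-empty $[G]$, for $G\in\Phi$, contains $y^*$, and contains $y_{i,n}$ for all but finitely many pairs $(i,n)$;

(ii) every positive $Z_C$ contains $y_{i,n}$ for some $i$ and all large $n$.

Let $y^m_{i,n}$ be $y$ if $(i,n)=(0,m)$, and $y_{i,n}$ otherwise. Properties (i) and (ii) hold for these points too. Let $W$ be the antecedent of $J_k$, and let $N_{i,n}$ be
$$W\land\bigwedge_{l<n}p_{i,l}\to p_{i,n}.$$
Define a substitution $\theta_m$ on the atoms $q\in\Phi$. If $[q]=\emptyset$ then $\theta_mq$ is $\bot$. Otherwise it is the conjunction of the finitely many $N_{i,n}$ such that $y^m_{i,n}\notin[q]$. By the Completeness Lemma, it suffices to show that
$$\bigwedge_m\theta_mF\to J_k\tag{7}$$
is valid in filter spaces.

Take a filter model $X$, with values denoted by $\|\cdot\|$, that refutes $J_k$. The value of the consequent of $J_k$ is always $\emptyset$ or $X$, so it is $\emptyset$, and $\|W\|\ne\emptyset$. It follows that the sets
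$$X_{i,n}=X\setminus\|N_{i,n}\|=\Big(\|W\|\cap\bigcap_{l<n}\|p_{i,l}\|\Big)\setminus\|p_{i,n}\|\tag{8}$$
are small and pairwise disjoint, and that each $\bigcup_nX_{i,n}$ is positive.

Fix $m$. Let $f$ map each $X_{i,n}$ to $y^m_{i,n}$, and the rest of $X$ to $y^*$. By (i), $f^{-1}[G]$ is in the filter of $X$ whenever $G\in\Phi$ and $[G]\ne\emptyset$. We claim that
$$\|\theta_mG\|=f^{-1}[G]\qquad(G\in\Phi).$$
For atoms this holds by the choice of $\theta_m$. The induction step is immediate from the rules in Section 6.2, except when $G$ is a conjunction $C$ whose value is not the intersection of the values of its terms. In that case $[C]=\emptyset$ and $Z_C$ is positive. By (ii), $f^{-1}Z_C$ is positive, so that $\|\theta_mC\|=\emptyset$ as well.

Hence $\|\theta_mF\|$ is disjoint from $X_{0,m}$. The union of these sets over $m$ is positive. So the antecedent of (7) has the empty value.

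*Deriving $F$ from $J_k$.* Now consider arbitrary filter models $Y$. A *set term* is a finite expression built from the symbols $Z_C$ by union, intersection and difference. In a given model we identify it with the set that it denotes.

Let $D_0,D_1,\dots$ list the formulas $G\lor\neg G$ for $G\in\Phi$. Each $Z_C$ is the union of a fixed subfamily of the sets $Y\setminus[D_n]$. By the Relativization Lemma, for every set term $t$ there are formulas $N_{t,n}$, independent of the model, such that
$$[N_{t,n}]=[D_n]\cup(Y\setminus t),\qquad\text{and hence}\quad\bigcap_n[N_{t,n}]=Y\setminus t.$$
So $\neg\bigwedge_nN_{t,n}$ has value $Y$ if $t$ is positive, and $\emptyset$ otherwise. The connectives act classically on $\{\emptyset,Y\}$. Therefore every Borel condition on the collection of positive set terms is expressed by a formula in the same way.

Call two sets *almost disjoint* if their intersection is small. A *packing* is a family of positive, pairwise almost disjoint set terms.

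Suppose that the finite packings have a greatest size $l$. Take a packing of that size, and for each member $t$ take an ultrafilter containing $t$ and extending the filter. A positive $Z_C$ has positive intersection with some member $t$, since otherwise it could be added. Then $t\setminus Z_C$ is small, since otherwise $t$ could be split. So $Z_C$ belongs to the ultrafilter of $t$. Thus the width is at most $l$.

In a model of width at least $k$, we can therefore select a packing $(t_i)_{i<k}$ as follows. If $k$ is finite, take the first one in a fixed enumeration. If $k=\omega$, there are arbitrarily large finite packings. Take $t_i$ to be the first set term such that $t_0,\dots,t_i$ extends to arbitrarily large finite packings.

To see that $t_i$ exists, extend $t_0,\dots,t_{i-1}$ by two members $t,t'$. For each new member $s$ of any extension of $t_0,\dots,t_{i-1}$, one of $s\setminus t$ and $s\setminus t'$ is positive. So one of $t,t'$ qualifies.

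Finally, subtract from each $t_i$ its predecessors, making the sets disjoint. The condition "the resulting $t_i$ is the term $t$" is Borel. Let $\chi_{i,t}$ express it, and define
$$\theta p_{i,n}=\bigvee_t(\chi_{i,t}\land N_{t,n}).$$
In a model of width at least $k$, we have $[\theta p_{i,n}]=[N_{t_i,n}]$. The antecedent of $\theta J_k$ then has value $Y$, and its consequent has value $\emptyset$. In a model of smaller width, $[F]=Y$ by the choice of $k$. So $\theta J_k\to F$ is valid in all filter spaces, and belongs to $\mathbf H+E$. ∎

### 6.4 Part (a)

Let $L$ contain $E$. If $L\subseteq\mathbf{HT}$ then, by the Width Lemma, $L$ is either $\mathbf H+E$ or $\mathbf H+E+J_k$ for the least $k$ with $J_k\in L$. In particular, $\mathbf{HT}=\mathbf H+E+J_1$.

Otherwise some $F\in L$ fails in the three-element chain. The map sending the elements of that chain to $\bot$, $p\lor\neg p$, $\top$ commutes with all connectives, up to equivalence in $\mathbf H$. So $p\lor\neg p\in L$. Then $K\in L$, and hence $\mathbf{HT}\subseteq L$. The double negation of a tautology is HT-valid, so that $\mathbf{CL}\subseteq L$. If $L$ contains a non-tautology then substituting $\top$ and $\bot$ for its atoms shows that $L$ is inconsistent.

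It remains to separate the logics given by the $J_k$. Suppose that a filter on $\omega$ contains the cofinite sets, and that $Z_i$, for $i<k$, are disjoint positive sets. Then $J_k$ is refuted by
$$[p_{i,n}]=\omega\setminus(Z_i\cap\{n\}).$$
Thus the cofinite filter refutes $J_\omega$. For finite $k$, the intersection of $k$ distinct non-principal ultrafilters refutes $J_k$. It validates $J_{k+1}$, because a refutation would give $k+1$ disjoint positive sets by (8). ∎

### 6.5 Part (b)

The space $S_2$ validates $K$, because the double negation of an open set is determined by its trace on $\omega$, where the connectives act classically. It refutes $E$ when $[p_n]=\{n\}$. So $E\notin\mathbf H+K$. It remains to show that $F\notin\mathbf H+K$ implies $E\in\mathbf H+F$.

In the Lindenbaum algebra of $\mathbf H+K$, take a fragment for $F$ and a point $x$ with $F\notin x$.

The set $\{G:\neg\neg G\in\mathbf H+K\}$ is a logic; closure under conjunctions is given by $K$. It contains $p\lor\neg p$, and so includes $\mathbf{CL}$ by part (a). Hence every formula in $x$ is classically satisfiable. For each $G\in\Phi$, exactly one of $\neg G$ and $\neg\neg G$ is in $x$. By satisfying longer and longer finite conjunctions of these formulas, we obtain classical interpretations $I_n$ such that, for each $G\in\Phi$ and all large $n$,
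$$I_n\models G\quad\text{iff}\quad\neg\neg G\in x.\tag{9}$$

Now work in the Lindenbaum algebra of $\mathbf H+F$. The elements
$$b_0=\neg\bigvee_np_n,\qquad b_{n+1}=\neg\neg p_n\land\bigwedge_{l<n}\neg p_l$$
are complemented and pairwise disjoint. Their join is
$$d=\neg\bigvee_np_n\lor\bigvee_n\neg\neg p_n,$$
and $\neg d=0$. To derive $E$ it suffices to show that $d=1$. Note that
$$\text{if }a\land b_n=0\text{ for all large }n\text{ then }a\le d.\tag{10}$$
Indeed, $a\land d\le b$ for some finite join $b$ of the $b_n$. Then $a\land\neg b\le\neg d=0$, so that $a\le b\le d$.

For each atom $q\in\Phi$, put $s_q=\bigvee\{b_n:I_n\models q\}$. Define a valuation by $\|q\|=\neg\neg s_q$ if $q\in x$, and $\|q\|=s_q$ otherwise. By induction on $G\in\Phi$, we have $b_n\le\|G\|$ if $I_n\models G$, and $b_n\land\|G\|=0$ otherwise. From (9) and (10),
$$\neg\|G\|\le d\ \text{ if }\neg\neg G\in x,\qquad\neg\neg\|G\|\le d\ \text{ otherwise}.$$

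Suppose that $d\ne1$. For this valuation, take a fragment for $F$ containing $d$, and a point $x'$ with $d\notin x'$. By the last display and (4), $\neg\neg\|G\|\in x'$ iff $\neg\neg G\in x$.

For atoms, $\|q\|\in x'$ iff $q\in x$. Indeed, $\|q\|=\neg\neg\|q\|$ if $q\in x$, and $\|q\|\le d$ otherwise. By induction, using the truth-table property of both points, $\|G\|\in x'$ iff $G\in x$ for all $G\in\Phi$. So $\|F\|\ne1$, although $F$ is valid in this algebra. This contradiction shows that $d=1$. ∎

**Proof of the Corollary.** We have seen that $S_1$ validates $\mathbf H+E+J_2$ but not $K$, and that $S_2$ validates $\mathbf H+K$ but not $E$. So if $F$ is valid in either space then $\mathbf H+F\neq\mathbf{HT}$. If $F$ fails in both, then $\mathbf H+F$ contains $E$ by part (b), and is not included in $\mathbf H+E+J_2$. By part (a), it is $\mathbf{HT}$. ∎

## 7 Proof of Main Theorem

Each logic containing $K$ or $E$ is, by the Classification Theorem, axiomatized by at most two of the formulas $K$, $E$, $J_k$, $p\lor\neg p$, $\bot$. Conjoining the corresponding first-order formulas proves part (c).

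For the other parts we construct spaces with $k$ "colors" that can be separated by Borel sets, but not by Borel sets of a prescribed level. We use the classes $\boldsymbol\Sigma^0_\alpha$ and $\boldsymbol\Delta^0_\alpha$, and the existence of universal $\boldsymbol\Sigma^0_\alpha$ sets (Kechris 1995, Section 22). We also use Sikorski's extension theorem: a homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra (Sikorski 1969, Section 33).

### 7.1 Colors

Let $B$ be the complete Boolean algebra of regular open subsets of $2^\omega$, and let $Y$ be its Stone space. Identify $B$ with the field of clopen subsets of $Y$. In this section, "clopen", "continuous", "dense" and "nowhere dense" in $Y$ refer to the Stone topology.

The clopen subsets of $2^\omega$ form a dense subalgebra of $B$. Dually, there is a continuous surjection $\pi:Y\to2^\omega$ such that every non-empty clopen subset of $Y$ includes $\pi^{-1}V$ for some non-empty clopen $V$. In particular, the preimage of a closed nowhere dense set is nowhere dense.

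For an infinite countable ordinal $\alpha$, let $\mathcal A_\alpha$ consist of the sets $g^{-1}A$, where $g:Y\to2^\omega$ is continuous and $A\in\boldsymbol\Delta^0_\alpha$. Any finitely many such sets can be represented with the same $g$. So $\mathcal A_\alpha$ is a field of sets, and it includes $B$.

Fix pairwise disjoint nowhere dense copies $M_0,M_1,\dots$ of the Cantor space in $2^\omega$, such that every non-empty clopen set includes one of them.

**Coloring Lemma.** *Let $\alpha$ be an infinite countable ordinal, and let $2\le k<\omega$. There are disjoint Borel sets $P_1,\dots,P_k\subseteq\bigcup_nM_n$ and Boolean homomorphisms $c_1,\dots,c_k:\mathcal P(Y)\to B$ such that*

- *each $c_i$ is the identity on $B$;*
- *all $c_i$ agree on $\mathcal A_\alpha$;*
- *$c_i(\pi^{-1}P_i)=Y$.*

**Proof.** Take $\boldsymbol\Sigma^0_\alpha$ sets $T_1,\dots,T_k\subseteq2^\omega\times2^\omega$ such that every $k$-tuple of $\boldsymbol\Sigma^0_\alpha$ sets is the tuple of their sections at some $z$. Let $Q_i$ consist of the points $z$ for which $i$ is the least index with $(z,z)\in T_i$. If $\boldsymbol\Sigma^0_\alpha$ sets $A_1,\dots,A_k$ cover $2^\omega$, then their code $z$ belongs to some $A_i\cap Q_i$. Copy $Q_i$ into each $M_n$, and let $P_i$ be the union of the copies. Then:

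$(*)$ If $\boldsymbol\Sigma^0_\alpha$ sets $A_1,\dots,A_k$ cover a non-empty clopen set $V$, then $A_i\cap P_i\cap V\ne\emptyset$ for some $i$.

Let $\mathcal I_i$ be the ideal of sets $Z\subseteq Y$ such that $Z\cap\pi^{-1}P_i$ is nowhere dense. Let $\mathcal I$ be the ideal of $\mathcal A_\alpha$ generated by all $\mathcal I_i\cap\mathcal A_\alpha$. We claim that $\mathcal I$ contains no non-empty clopen set.

Otherwise such a set is covered by sets $g^{-1}A_i\in\mathcal I_i$, with one continuous $g$ and with $A_i\in\boldsymbol\Delta^0_\alpha$. Shrinking it, we find a non-empty clopen $V\subseteq2^\omega$ such that
$$\pi^{-1}V\subseteq\bigcup_ig^{-1}A_i,\qquad\pi^{-1}(V\cap P_i)\cap g^{-1}A_i=\emptyset\ \text{ for all }i.\tag{11}$$

Let $s(z)$ be the lexicographically least element of the non-empty compact set $g(\pi^{-1}\{z\})$. For a binary word $w$ of length $n$, the set of $z$ with $s(z){\restriction}n\le_{\rm lex}w$ is the image under $\pi$ of a clopen set, so it is closed. Therefore preimages of open sets under $s$ are $\boldsymbol\Sigma^0_2$. Since $\alpha$ is infinite, the sets $s^{-1}A_i$ are $\boldsymbol\Sigma^0_\alpha$.

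For every $z$ there is $y$ with $\pi(y)=z$ and $g(y)=s(z)$. So (11) shows that the sets $s^{-1}A_i$ violate $(*)$. This proves the claim.

Thus $B$ embeds into $\mathcal A_\alpha/\mathcal I$. By Sikorski's theorem there is a homomorphism $c:\mathcal A_\alpha\to B$ that is the identity on $B$ and vanishes on $\mathcal I$. For each $i$, it induces a homomorphism on the subalgebra $\mathcal A_\alpha/(\mathcal I_i\cap\mathcal A_\alpha)$ of $\mathcal P(Y)/\mathcal I_i$. Applying Sikorski's theorem again, we extend $c$ to a homomorphism $c_i$ on $\mathcal P(Y)$ that vanishes on $\mathcal I_i$. The complement of $\pi^{-1}P_i$ is in $\mathcal I_i$, which gives the last condition. ∎

Fix these data for each $\alpha$ and $k$. Let $Y(\alpha,k)$ be the space given by
$$\gamma Z=c_1Z\cap\dots\cap c_kZ.$$
Apply the Relativization Lemma to the formulas $\neg\neg p_m$, the set $P_j$, and $D=q_n\lor\neg q_n$. Call the result $N_{j,n}$, and let $R(\alpha,k)$ be
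$$\bigwedge_{j=1}^k\neg\bigwedge_nN_{j,n}.$$

**Separation Lemma.**

*(i) $\neg R(\alpha,k)$ belongs to $\mathbf H+K$.*

*(ii) In any model on $Y(\beta,l)$, the value of $R(\alpha,k)$ belongs to $B$. It is empty if $l<k$, and also if the sets $P_j$ chosen for $\alpha,k$ are all $\boldsymbol\Delta^0_\beta$.*

*(iii) In some model on $Y(\alpha,k)$, the value of $R(\alpha,k)$ is $Y$.*

**Proof.** (i) Each $N_{j,n}$ follows from $q_n\lor\neg q_n$, so that $\neg\neg N_{j,n}\in\mathbf H$. Apply $K$.

(ii) Let $c_1,\dots,c_l$ be the homomorphisms defining $Y(\beta,l)$. The values $[\neg\neg p_m]$ belong to $B$, so the map $g$ of the Relativization Lemma is continuous. Put $Z=\bigcup_n(Y\setminus[q_n\lor\neg q_n])$. The intersection $\bigcap_n[N_{j,n}]$ is the complement of $Z\cap g^{-1}P_j$. The negation of the interior of any set $W$ is $Y\setminus\gamma W$. Hence
$$[R(\alpha,k)]=\bigcap_{j=1}^k\ \bigcup_{i=1}^lc_i(Z\cap g^{-1}P_j).\tag{12}$$
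This set belongs to $B$, and it is included in $\bigcap_j\bigcup_ic_i(g^{-1}P_j)$.

For each $i$, the $k$ sets $c_i(g^{-1}P_j)$ are pairwise disjoint. So a point of (12) requires $k$ different indices $i$, which is impossible if $l<k$. If all $P_j$ are $\boldsymbol\Delta^0_\beta$, then $c_i(g^{-1}P_j)$ does not depend on $i$, and (12) is empty because $k\ge2$.

(iii) Put $[p_m]=\pi^{-1}\{z:z(m)=1\}$, so that $g=\pi$. The set $Y\setminus\pi^{-1}M_n$ is dense and is a union of clopen sets. Its image under $c_i$ is a clopen set including all of those, so it is $Y$. Hence this set is open in $Y(\alpha,k)$ and has empty negation. Take it as $[q_n]$. Then $Z$ includes every $\pi^{-1}P_j$, and (12) is $Y$. ∎

### 7.2 Part (a)

By recursion on $\eta<\omega_1$, choose infinite countable ordinals $\alpha_\eta$ so that the Borel sets used in $R(\alpha_\xi,2)$ are $\boldsymbol\Delta^0_{\alpha_\eta}$ for all $\xi<\eta$. This is possible because there are only countably many such sets at each stage. Let
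$$F_\eta=\bigwedge_{\xi<\eta}\neg R(\alpha_\xi,2).$$
By the Separation Lemma, $F_\eta$ is HT-valid. It is valid in $Y(\alpha_\eta,2)$, while $F_{\eta+1}$ is not. So the logics $\mathbf H+F_\eta$ form a strictly increasing chain of length $\omega_1$.

There are only countably many first-order schemas. Hence there is $\zeta<\omega_1$ such that every schema included in some member of the chain is already included in $\mathbf H+F_\zeta$. For $\eta>\zeta$, the logic $\mathbf H+F_\eta$ is therefore not first-order. By (3), we can replace $F_\eta$ with a formula of rank at most 5. ∎

### 7.3 Part (b)

The upper bound is clear from the number of formulas.

Choose infinite countable ordinals $\beta_2,\beta_3,\dots$ so that the Borel sets used in $R(\beta_k,k)$ are $\boldsymbol\Delta^0_{\beta_l}$ whenever $k<l$. Write $R_k$ for $R(\beta_k,k)$, and let $Y_k$ be disjoint copies of the spaces $Y(\beta_k,k)$. By the Separation Lemma, $R_k$ always has the empty value in $Y_l$ when $l\ne k$. For $S\subseteq\{2,3,\dots\}$, put
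$$O_S=\bigvee_{k\in S}R_k.$$
The formula $O_S\lor\neg O_S$ belongs to $\mathbf H+K$, so it is HT-valid.

Let $U$ be a non-principal ultrafilter on $\{2,3,\dots\}$, and form a $U$-sum of the spaces $Y_k$. We claim that $O_S\lor\neg O_S$ is valid in it if and only if $S\notin U$.

The formula holds throughout each $Y_k$, since $[O_S]\cap Y_k$ belongs to the range of $\gamma_k$. An open set containing $\infty$ meets infinitely many summands. So $\infty$ belongs to no $[R_k]$, and $\infty\notin[O_S]$. Finally,
$$\infty\in[\neg O_S]\quad\text{iff}\quad\{k:y_k\in[O_S]\}\notin U.$$
The set on the right is always included in $S$. It equals $S$ if the atoms are interpreted in each summand as in part (iii) of the Separation Lemma. This proves the claim.

It follows that the logics
$$\mathbf H+\{O_S\lor\neg O_S:S\notin U\}$$
are different for different $U$. By Pospíšil's theorem (Jech 2003, Theorem 7.6), there are $2^{2^{\aleph_0}}$ non-principal ultrafilters on a countably infinite set. ∎

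## 8 Conclusion

For countable formulas over Hosoi's axiom, either half of De Morgan's law makes every further axiom equivalent to a first-order schema from an explicit list. Without them, some HT-valid axioms are not equivalent to any collection of first-order schemas.

We allowed formulas of infinite rank inside derivations. The negative results do not depend on this choice. By (3), different logics already differ on formulas of rank at most 5. Also, an equivalence with first-order schemas that is derivable using finite ranks would be derivable in our sense. The proof of the Completeness Lemma, however, forms conjunctions and disjunctions of families of unbounded rank. We do not know whether the Classification Theorem remains true when derivations are restricted to finite ranks.
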